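# Polylogarithmic sync time via phase response function design: averaged pulse-coupled oscillators on bounded-degree networks with small gain fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly identical, weakly pulse-coupled oscillators can be locked to a global cue when the coupling strength and the amplitude of the phase response functions are fixed. We work in the averaged phase model on a connected undirected network with $N$ nodes and degrees at most $d$. If only one node hears the cue, odd advance-delay response functions need time of order $N$ from some open set of initial phases. We construct non-odd response functions that need only $O(d\log^2N)$ time, with high probability and from almost every initial condition, whatever the diameter. This requires the functions to be sufficiently steep and the receiver gains to fluctuate randomly, with relative size and block length $1/N$ being enough. With constant gains and a single node hearing the cue, the time is at most linear in the depth of the network, and is $O(\sqrt{dN\log N})$ outside a set of initial phases of measure $N^{-N}$. On a chain, among response functions of uniformly bounded variation, the depth bound is optimal and the polylogarithmic bound is optimal up to one logarithm. The required steepness depends on the network size and is not estimated.

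## I. Introduction

Pulse-coupled oscillators (PCOs) synchronize by exchanging identical pulses. They model fireflies, cardiac cells and neurons [1], and they provide a simple way to synchronize clocks in wireless networks [2]. At a given transmission power, the energy spent on synchronization is proportional to its duration.

Wang, Núñez and Doyle [3] therefore proposed to shorten synchronization by designing the phase response function. They studied the averaged model of a network driven by a global cue, and showed that their bound on the exponential rate improves as an odd response function is made steeper. Their guarantee needs either initial phases in a half circle or a strong link from the cue to every node. With a single link to the cue and fixed response functions, their bound is $O(1/N)$, and of order $1/N^2$ on a chain. This leaves open how much the design of the response function can achieve.

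Later and related work answers parts of this question. Sarlette and Sepulchre [4] and Mallada and Tang [5] found odd coupling functions, depending on $N$, that synchronize every connected graph from almost all initial conditions. They give no bound on the time. Mauroy and Sepulchre [6] proved finite-time synchronization for monotone all-to-all coupling. For strong, unaveraged pulses, Lyu [7] proved a bound linear in the diameter on trees, and treated general graphs by adding memory and a randomized spanning tree algorithm. Fast control has been studied for a single oscillator [8] and for all-to-all networks [9]. Campbell, Wang and Jayaprakash [10] observed in simulations that locally coupled integrate-and-fire oscillators synchronize in logarithmic time. To our knowledge, no polylogarithmic bound has been proved for general bounded-degree networks with phases spread over the whole circle.

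This paper proves such a bound for the averaged model of [3], using sufficiently steep response functions and small random fluctuations of the gains (Theorem 3). Without fluctuations, and with one link to the cue, we still obtain a time that is sublinear in $N$ on bounded-degree networks, for all but a tiny fraction of initial phases (Theorem 2). Odd advance-delay functions cannot give these guarantees, however steep they are (Theorem 4). A lower bound on chains shows that little more is possible (Theorem 5).

The response function has two parts. A narrow, one-sided plateau makes a group of synchronized nodes move at the speed of its fastest member, so large groups are as mobile as single nodes. A low ramp makes the motion of the groups expand volume, so they must collide. Both ingredients have precedents. One-sided coupling selects the fastest or largest member in [11], [12], [13], and volume expansion between absorptions is the idea of Mirollo and Strogatz [1]. The new steps are to show that groups survive collisions on an arbitrary graph, and that their number halves in logarithmic time.

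## II. Problem formulation and model transformations

We use the phase model of [3], with all nonzero coupling strengths equal to $l$. Phases are measured in cycles, so they lie in $\mathbb T=\mathbb R/\mathbb Z$. Time is measured in units of $2\pi/l$ periods. The deviation $\xi_i$ of node $i$ from the cue obeys

$$\dot\xi_i=\rho_i(t)\Big[g_iQ_g(-\xi_i)+\sum_{j\ne i}a_{ij}Q_l(\xi_j-\xi_i)\Big],\qquad i=1,\dots,N. \tag{1}$$

**Assumption 1.** The numbers $a_{ij}=a_{ji}\in\{0,1\}$ define a connected graph with degrees at most $d$, where $1\le d\le N-1$. Each $g_i$ is $0$ or $1$. Nodes with $g_i=1$ are called *pinned*, and there are $n_g\ge1$ of them.

**Assumption 2.** The response functions $Q_g$ and $Q_l$ are Lipschitz and $1$-periodic, vanish at $0$, and are bounded by $1$ in absolute value.

**Assumption 3.** The gains $\rho_i(t)$ are constant on each block $[nh,(n+1)h)$. Their values are uniform on $[1-\sigma,1]$, independently over nodes and blocks and independently of $\xi(0)$. Here $0\le\sigma\le1/8$ and $0<h\le1/N$.

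*Remark 1.* The choice $\sigma=0$ gives the deterministic model of [3]. A positive $\sigma$ represents fluctuating receivers or a deliberate dither. As in [3], all results concern the averaged model. Averaging needs weaker coupling as the response function becomes steeper, and designs are compared at the same $l$.

Fix a tolerance $\eta\in(0,1/16]$. If $\xi(t)\to0$ in $\mathbb T^N$, the *synchronization time* $t_{\rm sync}$ is the first time after which every $\xi_i$ stays within $\eta$ of $0$. Otherwise $t_{\rm sync}=\infty$.

We now define the response functions. Put $\beta=1/(16d)$ and let $\varepsilon>0$ be small. Let $Q_l$ be the periodic piecewise linear function with successive vertices

$$(-\varepsilon,\beta),\quad(-\varepsilon^4,-\varepsilon),\quad(\varepsilon^3,1),\quad(\varepsilon,1),\quad(\varepsilon+\varepsilon^3,2\beta),\quad(1-\varepsilon,\beta). \tag{2}$$

Let $Q_g$ be $\gamma$ times the periodic piecewise linear function with vertices

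$$(-\varepsilon,1),\quad(-\varepsilon^4,-\varepsilon),\quad(\varepsilon^3,1),\quad(1-\varepsilon,1). \tag{3}$$

Two values of $\gamma$ will be used.

- **Design I:** $\gamma=\beta/2$, with any nonempty set of pinned nodes.
- **Design II:** $\gamma=1/4$, with exactly one pinned node.

These functions satisfy Assumption 2 and have the following properties.

- **(Q1)** $Q_l\ge-\varepsilon$ and $-\varepsilon\le Q_g\le\gamma$.
- **(Q2)** $Q_l=1$ on $[\varepsilon^3,\varepsilon]$, and $Q_l\le2\beta$ on $[\varepsilon+\varepsilon^3,1]$.
- **(Q3)** $Q_l<0$ on $[-\varepsilon^2,0)$. On $[-\varepsilon^4,\varepsilon^3]$ we have $Q_l(x)=Q_g(x)/\gamma=x/\varepsilon^3$.
- **(Q4)** $Q_l(x)=\beta(2-x)+O(\varepsilon)$ on $[\varepsilon+\varepsilon^3,1-\varepsilon]$, and $Q_g=\gamma$ on $[\varepsilon^3,1-\varepsilon]$.

As $\varepsilon\to0$, system (1) will reduce to the following *cluster model*. A state consists of a partition $P$ of the nodes into connected sets, called clusters, and a phase $\theta_C$ for each cluster. Adjacent clusters must have different phases. Let $\Omega_P\subset\mathbb T^{|P|}$ be the set of such phase vectors. Write $\theta_i=\theta_C$ for $i\in C$, and let $\{x\}$ denote the fractional part. The dynamics is

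$$\dot\theta_C=v_C:=\max_{i\in C}\rho_if_i,\qquad f_i=\gamma g_i+\beta\sum_{j\notin C}a_{ij}\big(2-\{\theta_j-\theta_i\}\big). \tag{4}$$

The lift of $\Omega_P$ to $\mathbb R^{|P|}$ is a union of open convex cells. On each cell the $f_i$ are affine. Hence $v$ extends from that cell to a Lipschitz vector field on $\mathbb R^{|P|}$, and this defines the velocities on its boundary.

A *collision* occurs when the boundary is reached. It is *regular* if:

1. exactly one pair $A,B$ of adjacent clusters meets;
2. $v_A>v_B$, where $A$ is the cluster arriving from behind;
3. their common phase is not $0$, and the time is not a multiple of $h$.

At a regular collision, $A$ and $B$ are replaced by $A\cup B$. A starting state is *regular* if its trajectory has no irregular collision. An initial condition $\xi(0)$ is regarded as a state with $N$ singleton clusters. We write $t_{\rm merge}$ for the time at which one cluster remains.

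Call a node attaining the maximum in (4) a *leader*. We have $f_i\le\gamma+2\beta d\le3/8$. If $|P|\ge2$, every cluster has a node with an outside neighbor, and that node has $\rho_if_i\ge7\beta/8$. It follows that:

- **(L)** If $|P|\ge2$, every leader has a neighbor outside its cluster, except possibly the pinned node in Design II. In all cases a leader has $f_i\ge\beta$.

## III. Synchronization of pulse-coupled oscillators

In this section we use either design and fix the network and a realization of the gains. Constants in $O(\cdot)$ may depend on everything except $\varepsilon$. We take $\varepsilon$ so small that $N\varepsilon\le1/8$. Then every node satisfies $-1/8\le\dot\xi_i\le N$.

For a set $S$ of nodes with chosen real lifts of their phases, let $\xi_S^+$ and $\xi_S^-$ be the largest and smallest phase. The *spread* of $S$ is $D_S=\xi_S^+-\xi_S^-$. We call $S$ *free* if no $i\in S$ has a neighbor $j\notin S$ with $0<\{\xi_j-\xi_i\}<\varepsilon+\varepsilon^3$.

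### A. When a connected set of nodes lies within a short arc

**Lemma 1.** Let $S$ be connected, with $D_S\le\varepsilon$ on $[s,t]$. Let $\phi$ be an affine function of time with slope at most $3/4$ and $\phi(s)\le\xi_S^-(s)$. If some $r\in S$ satisfies $\xi_r\ge\phi$ on $[s,t]$, then $\xi_S^-\ge\phi-N\varepsilon^3$ on $[s,t]$.

*Proof.* We show by induction that a node $i$ at distance $n$ from $r$ within $S$ satisfies $\xi_i\ge\phi-n\varepsilon^3$. Let $j\in S$ be a neighbor at distance $n-1$. Whenever $\xi_i<\phi-n\varepsilon^3$, we have $\varepsilon^3<\xi_j-\xi_i\le\varepsilon$. By (Q1) and (Q2),

$$\dot\xi_i\ge\tfrac78(1-N\varepsilon)>\tfrac34\ge\dot\phi .$$

Since $\xi_i(s)\ge\phi(s)$, the node cannot fall below $\phi-n\varepsilon^3$. ∎

**Lemma 2.** Let $S$ be connected and free on $[s,t]$, with $D_S(s)<\varepsilon-N\varepsilon^3$. Then

$$D_S\le\max\{D_S(s),8N\varepsilon^3\}+N\varepsilon^3\ \text{ on }[s,t],\qquad D_S\le9N\varepsilon^3\ \text{ on }[s+4\varepsilon,t].$$

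*Proof.* Suppose $D_S(s')\le D$, where $8N\varepsilon^3\le D<\varepsilon-N\varepsilon^3$. Consider times $u\in[s',s'+D]$ with $u\le t$, for as long as $D_S\le\varepsilon$.

A node attaining $\xi_S^+$ receives at most $2\beta$ from each neighbor, by (Q2). So $\dot\xi_S^+\le3/8$ almost everywhere. The node attaining $\xi_S^+(s')$ has velocity at least $-1/8$, so it stays above

$$\phi(u)=\xi_S^+(s')-D+\tfrac34(u-s').$$

Lemma 1 now gives

$$D_S(u)\le D-\tfrac38(u-s')+N\varepsilon^3 .$$

The right side is less than $\varepsilon$, so by continuity the estimate holds on the whole interval. At its end, $D_S\le\frac58D+N\varepsilon^3\le\frac34D$.

Start with $D=\max\{D_S(s),8N\varepsilon^3\}$ and repeat, each time replacing $D$ by $\max\{\frac34D,8N\varepsilon^3\}$. The steps with $D>8N\varepsilon^3$ last at most $4\varepsilon$ in total. ∎

### B. When the phases are spread over the whole circle

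**Theorem 1.** Suppose $\xi(0)$ is regular and $t_{\rm merge}<\infty$. Then, for all sufficiently small $\varepsilon$, the solution of (1) converges to the cue, and

$$t_{\rm sync}\le t_{\rm merge}+2/\gamma .$$

*Proof.* Call a set *tight* if its spread is $O(\varepsilon^3)$. By Lemma 2, a tight connected set stays tight while it is free.

Put $t_0=0$, and let $t_1<\dots<t_{N-1}=t_{\rm merge}$ be the collision times of the cluster trajectory $\theta$. Let $P_n$ be the partition just after $t_n$. We show by induction that there are times $s_n\to t_n$, as $\varepsilon\to0$, at which all clusters of $P_n$ are tight and $\xi(s_n)\to\theta(t_n)$. For $n=0$, take $s_0=0$.

*Step 1: between collisions.* Let $s'$ be the first time after $s_n$ at which two neighbors in different clusters of $P_n$ are at circular distance $\varepsilon+\varepsilon^3$. Until then, all clusters are free and tight. For $i\in C$ put

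$$e_i=g_iQ_g(-\xi_i)+\sum_{j\notin C}a_{ij}Q_l(\xi_j-\xi_i).$$

Whenever $D_C\le\varepsilon^2$, properties (Q1) and (Q3) give, almost everywhere,

$$\dot\xi_i\ge\rho_ie_i-N\varepsilon\quad(i\in C),\qquad \dot\xi_C^+\le\max_{i\in C}\rho_ie_i. \tag{5}$$

Take any sequence $\varepsilon\to0$. The solutions are uniformly Lipschitz. Along a subsequence, $\min\{s',t_{n+1}+1\}$ converges to some $s^*$, and $\xi$ converges uniformly on $[t_n,s^*]$ to a path $\bar\theta$. This path is constant on each cluster and stays in the closure of one cell.

Every cluster of $\bar\theta$ advances at speed at least $7\beta/8$, by (5) applied to a node with an outside neighbor. It therefore has phase $0$ only at finitely many times. At all other times in $(t_n,s^*)$, property (Q4) gives $e_i\to f_i(\bar\theta)$. Integrating (5) and using bounded convergence, we obtain both inequalities in

$$\dot{\bar\theta}_C=\max_{i\in C}\rho_if_i(\bar\theta).$$

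By uniqueness, $\bar\theta=\theta$ up to time $\min\{s^*,t_{n+1}\}$. If $s^*<t_{n+1}$, then $\theta$ would have a collision at $s^*$, which it does not. If $s^*>t_{n+1}$, then $v_A>v_B$ would carry $\bar\theta$ out of the closed cell. Hence $s'\to t_{n+1}$ and $\xi(s')\to\theta(t_{n+1})$.

*Step 2: through a collision.* Let $A$ and $B$ be the colliding clusters, with $A$ behind. At time $s'$ both are tight, and $D_{A\cup B}=\varepsilon+O(\varepsilon^3)$. Since the collision is regular, $A\cup B$ and the other clusters remain free for a time bounded below independently of $\varepsilon$.

Consider the interval $[s',s'+\varepsilon^{5/2}]$. Each node moves by at most $N\varepsilon^{5/2}$. Thus $D_A,D_B\le\varepsilon^2$, and (5) remains valid for $A$ and $B$. Every phase difference $x$ from a node of $A$ to a node of $B$ lies in $[\varepsilon/2,2\varepsilon]$. For such $x$,

$$Q_l(x)\ge2\beta-o(1),\qquad Q_l(-x)\le\beta+o(1).$$

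The corresponding terms of (4) at the collision are $2\beta$ and $\beta$. By regularity, the gains are constant on this interval, and all other terms of $e_i$ converge to their values in (4).

It follows from (5) that a leader of $A$ at the collision moves at speed at least $v_A-o(1)$, and that $\xi_B^+$ moves at speed at most $v_B+o(1)$. Apply Lemma 1 to $A$, with $\phi$ starting at $\xi_A^-(s')$ and having slope $v_A-o(1)$. This gives

$$D_{A\cup B}(s'+\varepsilon^{5/2})\le\varepsilon+O(\varepsilon^3)-\big(v_A-v_B-o(1)\big)\varepsilon^{5/2}<\varepsilon-N\varepsilon^3 .$$

By Lemma 2, $A\cup B$ is tight at $s_{n+1}=s'+\varepsilon^{5/2}+4\varepsilon$. This completes the induction.

*Step 3: reaching the cue.* After $s_{N-1}$ the whole network stays tight, since it is always free. The last collision is not at phase $0$, so we can lift all phases close to a fixed point of $(-1,0)$.

The largest phase cannot cross $0$. Indeed, when it lies in $[0,\varepsilon^4]$, every term in its equation is nonpositive by (Q3). A pinned node with phase in $[-1+\varepsilon,-\varepsilon^3]$ has velocity at least $\frac78(\gamma-N\varepsilon)\ge\frac34\gamma$. It reaches $-\varepsilon^3$ within time $4/(3\gamma)$ and never falls below that value. From then on, all phases lie in $[-\varepsilon^2,0]$, and hence within $\eta$ of the cue.

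The ratios $Q_l(x)/x$ on $[-\varepsilon^2,\varepsilon^2]$ and $Q_g(x)/x$ on $[0,\varepsilon^2]$ are continuous and positive. Regard the cue as a node fixed at $0$. Then (1) has the form $\dot\xi_i=\sum_jw_{ij}(t)(\xi_j-\xi_i)$. The weights are nonnegative, bounded and piecewise continuous, and are bounded away from zero on a spanning tree directed out of the cue. In such a system all components converge exponentially to a common value [14], which here is $0$. ∎

*Remark 2.* The synchronized state is also exponentially stable. Let $L$ be the graph Laplacian and $H=\gamma\,\mathrm{diag}(g_i)+L$, which is positive definite. Near the origin, (1) is $\dot\xi=-\varepsilon^{-3}\mathrm{diag}(\rho_i)H\xi$. The Lyapunov function $\xi^TH\xi$ gives a local rate of at least $\frac78\varepsilon^{-3}\lambda_{\min}(H)$.

## IV. Synchronization time of pulse-coupled oscillators

By Theorem 1, it remains to prove regularity and to bound $t_{\rm merge}$. We write $|E|$ for the Lebesgue measure of a set $E$ of phase vectors, so the torus has measure $1$.

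**Lemma 3.** Fix the gains, a starting time, and a partition $P$ with $k$ clusters.

(a) Almost every point of $\Omega_P$ is regular.

(b) For an integer $m\ge1$ and $T>0$, the regular points for which more than $m$ clusters remain after time $T$ have measure at most

$$(1+N^2T)^k\,e^{-\beta mT/2}. \tag{6}$$

*Proof.* Both claims are trivial for $k=1$, so let $k\ge2$. Almost everywhere, $\partial v_C/\partial\theta_C$ equals $\rho_i\beta$ times the number of outside neighbors of a leader $i$. By (L),

$$\operatorname{div}v\ge\beta(k-1)/2 .$$

Liouville's formula holds for Lipschitz vector fields. Hence collision-free motion for a time $u$ multiplies volume by at least $e^{\beta(k-1)u/2}$.

Let $s$ be the starting time. Fix an ordered pair $(A,B)$ of adjacent clusters, and let $P'$ be the partition in which they are merged. For a Borel set $E\subset(s,\infty)\times\Omega_{P'}$, let $\Psi(E)$ be the set of starting points whose first collision is $A$ reaching $B$ from behind, at a time and position $(t,z)\in E$. We claim that

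$$|\Psi(E)|\le\int_E|v_A-v_B|\,e^{-\beta(k-1)(t-s)/2}\,dz\,dt. \tag{7}$$

It suffices to treat bounded $E$. Cut the time axis into intervals $[t',t'+\Delta)$, each within a block. On one such interval, send $(t,z)$ to the position at time $t'$ of the trajectory that ends there. This map is well defined by backward uniqueness, and it is locally Lipschitz.

Up to errors $O(\Delta)$, its derivative in $t$ is $-v(z)$, and its derivative in $z$ is the inclusion of the hyperplane $\theta_A=\theta_B$. Its Jacobian is therefore $|v_A-v_B|+O(\Delta)$ almost everywhere. Apply the area formula, and then the volume estimate between $s$ and $t'$. Summing over the intervals and letting $\Delta\to0$ proves (7).

We prove (a) by induction on $k$. The times and positions at which two distinct pairs meet form a finite union of sets of dimension at most $k-1$. Their images under the backward flows of the cells are null. By (7), the starting points whose first collision has $v_A=v_B$, has phase $0$, or occurs at a multiple of $h$ also form a null set. Finally, the pairs $(t,z)$ for which $z$ is an irregular starting state for $P'$ at time $t$ form a null set, by induction and Fubini's theorem. Applying (7) once more proves (a).

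For (b), fix the final time $t^*$. Let $\mu_P(s)$ be the measure of the regular positions at time $s$ that lead to more than $m$ clusters at $t^*$. It is zero if $k\le m$. If $k>m$, split the trajectories according to their first collision, if there is one. Since $k-1\ge m$ and $|v_A-v_B|\le1$,

$$\mu_P(s)\le e^{-\beta m(t^*-s)/2}+\sum_{(A,B)}\int_s^{t^*}e^{-\beta m(t-s)/2}\mu_{P'}(t)\,dt .$$

Let $U_k$ be the supremum of $e^{\beta m(t^*-s)/2}\mu_P(s)$ over partitions with $k$ clusters and $s\in[t^*-T,t^*]$. Then $U_m=0$ and $U_k\le1+N^2TU_{k-1}$. Hence $U_k\le(1+N^2T)^k$. ∎

### A. When the gains are constant

**Theorem 2.** Let $\sigma=0$, let exactly one node be pinned, and use Design II. Let the depth $R$ be the largest graph distance from the pinned node.

(a) For almost every $\xi(0)$ and all sufficiently small $\varepsilon$,

$$t_{\rm sync}\le11R+8 .$$

(b) There is an absolute constant $K$ such that, for every $\xi(0)$ outside a set of measure at most $N^{-N}$ and all sufficiently small $\varepsilon$,

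$$t_{\rm sync}\le K\sqrt{dN\ln N}.$$

The threshold for $\varepsilon$ may depend on the network, $\xi(0)$ and $\eta$.

*Proof.* By Lemma 3(a) we may assume that $\xi(0)$ is regular. The cluster of the pinned node has speed at least $1/4$. Every other cluster has speed at most $2\beta d=1/8$. Neighbors cannot pass each other without merging, so any node adjacent to the pinned cluster joins it within time $8$. Hence $t_{\rm merge}\le8R$, and Theorem 1 gives (a).

The same argument shows that $m$ clusters merge into one within time $8m$. Take $m=\lceil\sqrt{dN\ln N}\,\rceil$. If $m\ge N$, then (b) follows at once. Otherwise take $T=K_1m\le K_1N$. By (6) with $k=N$, the initial conditions for which more than $m$ clusters remain at time $T$ have measure at most

$$\big[(1+K_1N^3)\,N^{-K_1/32}\big]^N .$$

This is at most $N^{-N}$ for a large absolute constant $K_1$. For the other regular initial conditions, Theorem 1 gives $t_{\rm sync}\le(K_1+8)m+8$. ∎

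### B. When the gains fluctuate

With $m=\lfloor k/2\rfloor$, the bound (6) is small once $T$ is a large multiple of $d\ln N$. To use it repeatedly, we need the positions of $k$ surviving clusters to have a density bounded exponentially in $k$, rather than in $N$. One block of gain fluctuations provides this.

**Lemma 4.** Let $\sigma>0$ and $\Lambda=2N/(\beta\sigma h)$. Start a block from any state with $k\ge2$ clusters. For every Borel set $E\subset\mathbb T^k$, the probability that the block has no collision and ends in $E$ is at most $\Lambda^k|E|$.

*Proof.* In each cluster $C$, choose a reference node and call its gain $r_C$. Write $\rho_i=r_C+y_i$ for the other nodes of $C$. The vector $(r,y)$ has density $\sigma^{-N}$ on its support.

For a cluster with $n$ nodes, the possible values of its $y_i$ fill a set of volume $n\sigma^{n-1}$. To see this, split according to which node has the smallest gain. Thus all possible $y$ fill a set of volume at most $N^k\sigma^{N-k}$.

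Fix $y$. Let $r$ and $r'$ give collision-free trajectories $\theta$ and $\theta'$ on $[0,h]$. Their lifts stay in the same cell, where $v$ is Lipschitz in the maximum norm with constant $2\beta d=1/8$. Put $\Delta=\|r-r'\|_\infty$. Since $f_i\le3/8$, Gronwall's inequality gives

$$\|\theta(t)-\theta'(t)\|_\infty\le\tfrac38\Delta t\,e^{t/8}\le\tfrac12\Delta t .$$

After exchanging $r$ and $r'$ if necessary, some cluster has $r_C-r_C'=\Delta$. At any fixed position, this change of gains raises $v_C$ by at least $\beta\Delta$, by (L). Using $h\le1/d=16\beta$, we get

$$\theta_C(h)-\theta_C'(h)\ge\int_0^h\Big(\beta\Delta-\frac{\Delta t}{16}\Big)dt=\Delta h\Big(\beta-\frac h{32}\Big)\ge\frac{\beta h\Delta}2 .$$

So the map $r\mapsto\theta(h)$ has an inverse with Lipschitz constant $2/(\beta h)$ in the maximum norm. Its image lies in a cube of side less than $1$, which embeds in the torus. The values of $r$ leading to $E$ therefore have volume at most $(2/(\beta h))^k|E|$. Integration over $y$ completes the proof. ∎

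**Theorem 3.** Let $\sigma>0$ and $0<\delta<1$, and use either design. There is an absolute constant $K$ such that, for every network satisfying Assumption 1 and almost every $\xi(0)$,

$$\liminf_{\varepsilon\to0}\ \Pr\Big(t_{\rm sync}\le K\,d\,\ln N\,\ln\frac{N}{\sigma h\delta}\Big)\ge1-\delta. \tag{8}$$

The probability is over the gains. For $\sigma=h=\delta=1/N$ and $N\ge8$, the time bound is $O(d\log^2N)$.

*Proof.* By Lemma 3(a) and Fubini's theorem, almost every $\xi(0)$ is regular with probability one. Fix such an initial condition.

Choose a multiple $T$ of $h$ such that

$$\Lambda(1+N^2T)e^{-\beta T/6}\le\delta/N^2. \tag{9}$$

Since $\beta=1/(16d)$ and $d<N$, this is possible with $T\le K_2d\ln(N/(\sigma h\delta))$ for an absolute constant $K_2$.

Condition on the past up to the start of a block, and suppose that $k\ge2$ clusters remain. Put $m=\lfloor k/2\rfloor\ge k/3$. At most $k-1$ further collisions can occur, so one of the next $k$ blocks has none.

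For $1\le n\le k$, let $F_n$ be the event that the $n$th of these blocks has no collision and that more than $m$ clusters remain a time $T$ after its end. To bound its probability, condition on all gains outside that block. This fixes the state at its start, which has at most $k$ clusters. If it has only one, $F_n$ cannot occur. Otherwise, the conditioning also fixes the set $E$ of regular end positions that leave more than $m$ clusters after time $T$. Lemmas 3(b) and 4, together with (9), give

$$\Pr(F_n)\le\big[\Lambda(1+N^2T)\big]^ke^{-\beta mT/2}\le\big[\Lambda(1+N^2T)e^{-\beta T/6}\big]^k\le\frac\delta{N^2}.$$

By a union bound, at most $\lfloor k/2\rfloor$ clusters remain after time $kh+T\le1+T$, except with probability $\delta/N$. This time is again the start of a block, so the argument can be repeated.

At most $\log_2N$ repetitions leave a single cluster. Thus, with probability at least $1-\delta$,

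$$t_{\rm merge}\le(1+T)\log_2N .$$

In both designs $2/\gamma\le64d$. Theorem 1 and Fatou's lemma now give (8). ∎

**Corollary 1.** Fix $N,d,h,\delta,\eta$, a positive $\sigma$, and a probability density for the initial phases. For every sufficiently small $\varepsilon$, the single pair $(Q_g,Q_l)$ of Design I achieves the time bound in (8) with probability at least $1-2\delta$. This holds on every connected network with $N$ nodes and degrees at most $d$, and for every nonempty set of pinned nodes.

*Proof.* Integrate (8) against the density, using Fatou's lemma. There are finitely many networks and pinned sets, so one threshold for $\varepsilon$ serves them all. ∎

*Remark 3.* Neither the diameter nor the Laplacian spectrum enters (8). The bound is the same for a chain pinned at one end as for an expander pinned everywhere.

## V. Limits on the design of phase response functions

We now allow general response functions satisfying Assumption 2. The first result covers all such functions that are odd and of advance-delay type, including the $\tanh$ family of [3].

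**Theorem 4.** Suppose $Q_g$ and $Q_l$ are odd and positive on $(0,1/2)$. For every network, every realization of the gains, and every $\xi(0)\in(1/8,1/4)^N$,

$$t_{\rm sync}\ge\frac N{16(n_g+\sigma Nd)} .$$

*Proof.* By the sign conditions, the vector field does not point outward on any face of $[0,1/4]^N$. So this box is invariant. Oddness gives $\sum_{i,j}a_{ij}Q_l(\xi_j-\xi_i)=0$, and hence

$$\Big|\sum_i\dot\xi_i\Big|=\Big|\sum_i\rho_ig_iQ_g(-\xi_i)+\sum_i(\rho_i-1)\sum_ja_{ij}Q_l(\xi_j-\xi_i)\Big|\le n_g+\sigma Nd .$$

The sum of the phases must fall from above $N/8$ to at most $N/16$. ∎

*Remark 4.* Take one pinned node, bounded degree, $\sigma=h=1/N$, and initial phases uniform on $(1/8,1/4)^N$. Every design in Theorem 4 needs time $\Omega(N)$, while Corollary 1 gives $O(\log^2N)$. The network, coupling strength and amplitude bound are the same in both cases.

The second result assumes no symmetry. It applies to (2), whose total variation over a period is $2+2\varepsilon$.

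**Theorem 5.** Consider a chain of $N\ge4$ nodes, pinned only at its first node. Suppose the total variation of $Q_l$ over a period is at most $V$, where $V\ge1$. Then there is a cube of initial conditions of side $2e^{-N}$ on which, for every realization of the gains,

$$t_{\rm sync}\ge\frac1{800V}\ln\frac1{64(\sigma+e^{-N/2})}.$$

*Proof.* The function $|Q_l'(x)|+|Q_l'(-x)|$, restricted to $[-1,2]$, has integral at most $6V$. Put $\kappa=100V$. By the Hardy–Littlewood inequality, its uncentered maximal function exceeds $\kappa$ on a set of measure at most $12V/\kappa<1/4$. So some $x\in[1/4,1/2]$ satisfies

$$|Q_l(\pm x+y)-Q_l(\pm x)|\le\kappa|y|$$

for $|y|\le1$. The inequality holds for larger $|y|$ too, since $|Q_l|\le1$.

Put $y_i=\xi_i-ix-\big(Q_l(x)+Q_l(-x)\big)t$, and take initial conditions with $|y_i(0)|\le e^{-N}$. The two end nodes satisfy $|\dot y_i|\le4$. The others satisfy

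$$|\dot y_i|\le\kappa\big(|y_{i+1}-y_i|+|y_{i-1}-y_i|\big)+2\sigma .$$

Let $m=\lfloor N/2\rfloor$ and $Y=\max_ie^{-|i-m|}|y_i|$. Then, almost everywhere,

$$\dot Y\le8\kappa Y+20(\sigma+e^{-N/2}),$$

and therefore $Y(t)\le2(\sigma+e^{-N/2})e^{8\kappa t}$.

At time $t_{\rm sync}$, the difference $\xi_{m+1}-\xi_m=x+y_{m+1}-y_m$ is within $1/8$ of an integer. This forces $(1+e)Y\ge1/8$, so $Y\ge1/32$. The bound follows. ∎

*Remark 5.* The size of the cube does not depend on the response functions. Along any sequence of designs with variation at most $V$, a set of initial conditions of positive measure therefore lies in infinitely many of these cubes. So Theorem 5 also limits guarantees stated for almost every initial condition as $\varepsilon\to0$.

For $\sigma=0$ it gives time $\Omega(N)=\Omega(R)$. Thus Theorem 2(a) has the optimal order on chains, and Theorem 3 cannot hold for almost every initial condition without fluctuations. For $\sigma=1/N$ it gives $\Omega(\log N)$, so the $O(\log^2N)$ bound is within one logarithm of optimal.

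## VI. Conclusions

In the averaged PCO model, the shape of the response function can change how the synchronization time scales with the network. With one link to the cue and bounded degrees, odd advance-delay functions need linear time from some open set of phases. Sufficiently steep non-odd functions of the same amplitude need only $O(\log^2N)$ time, with high probability, when the gains fluctuate slightly.

Two questions are not settled here. We have not estimated how small $\varepsilon$ must be, so we obtain no explicit bound in oscillation periods for the unaveraged system. We also do not know whether uniformly random initial phases give polylogarithmic time with constant gains. In that case, with one pinned node, Theorem 2 gives $O(\min\{R,\sqrt{dN\log N}\})$.
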